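\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\est}{\widehat{\theta}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A short proof of the asymptotic properties of approximate
innovation estimators for diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short and self-contained proof is given of the
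theorem of Jimenez on innovation estimators computed with approximate
continuous-discrete filters. The theorem says that these estimators
are asymptotically normal, with a bias and a covariance correction
that vanish with the stepsize of the filter. Its original proof rests
on the general theory of prediction error estimators. Here, one
covariance identity reduces the dependent sums to independent ones,
and one second difference handles the Hessians in both limits, that of
many observations and that of small stepsize. The regularity
conditions left implicit in the original statement are written out,
and test models show where its wording has to be corrected.
\end{abstract}

\section{Introduction}

The likelihood of a diffusion process observed at discrete times,
partially and with noise, can seldom be computed. The innovation
method (Ozaki 1994, Jimenez \& Ozaki 2006) replaces it with a Gaussian
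criterion that involves only the mean and variance of each observation
given the earlier ones. Usually these two moments must be approximated
as well. Jimenez (2012a) proposed to obtain them from the
order-$\beta$ filters of Jimenez (2012b), which advance between
observations with a stepsize $h$ chosen by the user.

The subject of this paper is the main result on those estimators,
Theorem 7 in Jimenez (2012a). Its proof expands the difference between
the approximate and the exact criteria by matrix identities and calls
on three outside results: a convergence theorem for the filters, a
lemma of Bollerslev \& Wooldridge (1992), and the theorem of Ljung \&
Caines (1979) on prediction error estimators for approximate models.
The last one contains the difficulty, since for $h>0$ the gradient of
the criterion is in general not a martingale. The standard treatment
(see, e.g., Ljung 1999, Chapter 9) truncates the memory of the
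gradient, applies a central limit theorem for $m$-dependent arrays,
and then removes the truncation. That limit theorem needs a proof of
its own (Orey 1958, Janson 2021). Recent comparisons of exact and
approximate estimators, such as Nguyen (2026), concern complete
observations at high frequency and do not cover the present problem.

In this paper, the theorem is proved without any of these results. The
sums are cut into adjacent blocks, each of which is independent of the
past up to a bounded error. A single identity shows that the variance
of the total error is at most proportional to the number of blocks.
Blocks of length one then give the strong law, and blocks of
logarithmic length give the normal limit through Lyapunov's theorem
for independent variables. The matrix expansions are replaced by the
mean value theorem. A second difference turns convergence of criteria
into convergence of their Hessians, a step that the original proof
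asserts without justification.

Several ingredients are borrowed. Comparing a system with a restarted
copy of itself is the idea behind the stability condition of Ljung
(1978) and the $L$-mixing of Gerencs\'{e}r (1989). Blocking goes back
to Bernstein (1927), and Newman (1980) used blocks without gaps for
associated variables. The passage through the squares in the strong
law is due to Rajchman (1932), the second difference bound is an
inequality of the type of Landau (1913), and the general plan of
uniform convergence followed by Taylor expansion is classical
(Jennrich 1969). What is offered here is the short route through them.

A caution about the statement is needed. The original theorem leaves
its regularity conditions to a reference, and it is false if read word
for word. What is proved below, under explicit conditions, is the full
set of conclusions reached in its proof (formulas (23), (24), (28) and
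(29) there), with the same centering and the same covariance.

Section 2 fixes the notation. Section 3 defines the approximate
estimator and contains the proofs. Section 4 uses test models to
account for the differences from the original wording.

\section{Notation and preliminary}

Consider the continuous-discrete state space model
\begin{align*}
d\x(t)&=\mathbf{f}(t,\x(t);\theta)dt
+\sum_{i=1}^{m}\mathbf{g}_i(t,\x(t);\theta)d\mathbf{w}^i(t),\\
\z_k&=\bC\x(t_k)+\mathbf{e}_k,\qquad t_0<t_1<\cdots,
\end{align*}
where $\theta$ belongs to a compact set $\D\subset\mathbb{R}^p$ and
$\mathbf{w}$ is a standard Wiener process. The state equation is
supposed to have a unique strong solution with bounded moments. The
errors $\mathbf{e}_k\sim\mathcal{N}(0,\Pi_k)$ are independent of each
other and of $(\x(t_0),\mathbf{w})$. Write $Z_k=(\z_0,\ldots,\z_k)$,
and let $\F_k\supset\sigma(Z_k)$ be the underlying filtration at time
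$t_k$.

The data are generated with $\theta=\theta_0\in\D$. Expectation under
$\theta$ is denoted by $E_\theta$, while $E=E_{\theta_0}$ and
$\|\xi\|_q=(E|\xi|^q)^{1/q}$. Matrices and higher derivatives carry
the operator norm. The conditional moments of $\z_k$ are
\begin{equation}\label{moments}
\begin{gathered}
\mu_k(\theta)=\bC E_\theta(\x(t_k)|Z_{k-1}),\qquad
\Sigma_k(\theta)=\bQ_k(\theta)-\mu_k(\theta)\mu_k(\theta)^\top,\\
\bQ_k(\theta)=\bC E_\theta(\x(t_k)\x(t_k)^\top|Z_{k-1})\bC^\top+\Pi_k .
\end{gathered}
\end{equation}
For positive definite $\Sigma$, put
$\phi(\nu,\Sigma)=\ln\det\Sigma+\nu^\top\Sigma^{-1}\nu$.

\begin{definition}\label{exact}
(Ozaki, 1994) The innovation estimator $\est_M$ based on $M$
observations is a minimizer over $\D$ of
\[
U_M(\theta)=\frac1M\sum_{k=1}^{M-1}\ell_k(\theta),\qquad
\ell_k(\theta)=\phi(\z_k-\mu_k(\theta),\Sigma_k(\theta)).
\]
\end{definition}

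The criterion of Jimenez (2012a) has been stripped of an additive
constant and divided by $M$, which does not move its minimizers.
Minimizers are always chosen measurably. They will be compared through
the following remark: if $F,G$ are continuous on $\D$ and $a$
minimizes $F$, then
\begin{equation}\label{argmin}
G(a)\le\min_{\D}G+2\sup_{\D}|F-G|.
\end{equation}

The only central limit theorem used is that of Lyapunov. For a
triangular array with independent centered entries in each row, if the
sum of the variances tends to $1$ and the sum of the $q$-th absolute
moments tends to $0$ for some $q>2$, then the row sums converge in law
to $\mathcal{N}(0,1)$.

\section{Order-$\beta$ innovation estimator}

Let $\y$ be a weak approximation of order $\beta$ to $\x$, built on a
grid of maximum stepsize $h$ that contains the observation times. The
only property of $\y$ needed here is
\begin{equation}\label{weak}
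\big|E_\theta(g(\x(t_{k+1}))|\F_k)-E_\theta(g(\y(t_{k+1}))|\F_k)\big|
\le L_kh^\beta
\end{equation}
for the functions $g(\x)=\x^i$ and $g(\x)=\x^i\x^j$. As in Jimenez
(2012a), the constants $L_k$ serve for all $\theta\in\D$ and all
realizations. The predictions of the order-$\beta$ filter are, by
definition, the conditional moments of $\y$. Accordingly, let
$\mu_{h,k}$, $\bQ_{h,k}$ and $\Sigma_{h,k}$ be given by
(\ref{moments}) with $\y$ in place of $\x$.

\begin{definition}
(Jimenez, 2012a) The order-$\beta$ innovation estimator $\est_M(h)$ is
a minimizer over $\D$ of
\[
U_{M,h}(\theta)=\frac1M\sum_{k=1}^{M-1}\ell_{h,k}(\theta),\qquad
\ell_{h,k}(\theta)=\phi(\z_k-\mu_{h,k}(\theta),\Sigma_{h,k}(\theta)).
\]
\end{definition}

The value $h=0$ stands for the exact quantities of Definition
\ref{exact}. For all $h\ge0$, the predictions are assumed continuous
in $\theta$, with $\Sigma_{h,k}$ positive definite.

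Averaging (\ref{weak}) given the observations bounds both
$|\mu_{h,k}-\mu_k|$ and $|\bQ_{h,k}-\bQ_k|$, for $1\le k<M$, by
\[
\delta=\delta_{M,h}=c_0h^\beta\max_{k\le M-2}L_k,
\]
where $c_0$ depends only on $\bC$ and the dimension of $\x$. Hence,
when $\delta\le1$,
\begin{equation}\label{filter}
|\mu_{h,k}-\mu_k|\le\delta\qquad\text{and}\qquad
|\Sigma_{h,k}-\Sigma_k|\le2\delta(1+|\mu_k|).
\end{equation}

\subsection{Convergence}

The finite sample results, Theorems 4 and 5 in Jimenez (2012a), follow
at once. They are not used afterwards.

\begin{theorem}
Fix $M$. For any data for which $U_M$ has a unique minimizer,
$\est_M(h)\to\est_M$ as $h\to0$. If the minimizer is unique w.p.1,
then also
\[
|E\est_M(h)-E\est_M|\le E|\est_M(h)-\est_M|\to0.
\]
\end{theorem}

\begin{proof}
The pairs $(\z_k-\mu_k(\theta),\Sigma_k(\theta))$ with $k<M$ and
$\theta\in\D$ form a compact set, near which $\phi$ is uniformly
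continuous. So (\ref{filter}) gives $\sup_{\D}|U_{M,h}-U_M|\to0$, and
by (\ref{argmin}) every limit point of $\est_M(h)$ minimizes $U_M$.
Compactness of $\D$ gives the first claim, and bounded convergence the
second.
\end{proof}

\subsection{Asymptotic properties}

Dependence in time will be controlled by the following property.

\begin{definition}
Let $q>2$ and $R<\infty$. An adapted sequence of random vectors
$\xi_1,\xi_2,\ldots$ is $(q,R)$-stable if $\|\xi_k\|_q\le R$ for all
$k$ and, whenever $0\le j<k$,
\[
\xi_{j+1}+\cdots+\xi_k=X_{j,k}+Y_{j,k},
\]
where $X_{j,k}$ is $\F_k$-measurable and independent of $\F_j$, and
$\|Y_{j,k}\|_q\le R$.
\end{definition}

One may think of $X_{j,k}$ as the same sum for the system restarted at
time $t_j$. No stationarity is involved.

\begin{lemma}\label{sums}
For a real $(q,R)$-stable sequence, let
$S_n=\sum_{k=1}^n(\xi_k-E\xi_k)$. Then
\begin{enumerate}
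\item[(a)] $\|S_n\|_2\le4R\sqrt n$;
\item[(b)] $S_n/n\to0$ w.p.1;
\item[(c)] $S_n/\sqrt n\to\mathcal{N}(0,1)$ in law, provided that
$ES_n^2/n\to1$.
\end{enumerate}
In (c) the sequence may change with $n$, as long as $q$ and $R$ do
not.
\end{lemma}

\begin{proof}
Cut $1,\ldots,n$ into $N=\lceil n/b\rceil$ adjacent blocks of at most
$b$ terms, with end points $0=j_0<\cdots<j_N=n$. Put
$X_i=X_{j_{i-1},j_i}$ and $Y_i=Y_{j_{i-1},j_i}$. Each $X_i$ is
independent of $\F_{j_{i-1}}$, for which its predecessors are
measurable. Thus the $X_i$ are independent, and $\|X_i\|_q\le2bR$. For
$i<N$, decomposing $\xi_{j_i+1}+\cdots+\xi_n$ first by blocks and then
as a whole gives
\[
Y_{i+1}+\cdots+Y_N=Y_{j_i,n}+X_{j_i,n}-X_{i+1}-\cdots-X_N .
\]
Being $\F_{j_i}$-measurable, $Y_i$ is uncorrelated with every $X$ on
the right. Therefore
$\Cov(Y_i,Y_{i+1}+\cdots+Y_N)=\Cov(Y_i,Y_{j_i,n})\le R^2$, and
\begin{equation}\label{errors}
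\Var(Y_1+\cdots+Y_N)\le3NR^2 .
\end{equation}

(a) Take $b=1$ to get $\|S_n\|_2\le2R\sqrt n+R\sqrt{3n}$.

(b) Let $T_l=\max\{|S_n|:l^2\le n<(l+1)^2\}$. By (a) and the triangle
inequality, $\|T_l\|_2\le\|S_{l^2}\|_2+2lR\le6lR$. Hence
$E\sum_l(T_l/l^2)^2<\infty$, and so $T_l/l^2\to0$ w.p.1.

(c) Take $b=\lceil\ln n\rceil$. By (\ref{errors}),
$\Var(\sum Y_i)=o(n)$. The centered $Y_i$ can thus be discarded, and
$\Var(\sum X_i)/n\to1$. Lyapunov's theorem applies because
$n^{-q/2}\sum E|X_i-EX_i|^q\le n^{1-q/2}(4bR)^q\to0$.
\end{proof}

Fix a bounded open set $\mathcal{O}\supset\D$. For
$F\in C^3(\mathcal{O})$, denote by $[F]$ the supremum over
$\mathcal{O}$ of $\max(|F|,|F'|,|F''|,|F'''|)$.

\begin{lemma}\label{smooth}
Suppose that $\sup_n[F_n]<\infty$ and that $F_n\to0$ at each point of
a dense subset of $\D$. Then $F_n\to0$ uniformly on $\D$, and
$F_n''\to0$ uniformly on each compact subset $\mathcal{K}$ of the
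interior of $\D$.
\end{lemma}

\begin{proof}
The $F_n$ are equicontinuous on $\D$, which gives the first claim. Let
$\theta\in\mathcal{K}$, $|u|=1$ and
$0<s<\operatorname{dist}(\mathcal{K},\mathbb{R}^p\setminus\D)$.
Taylor's formula for $F_n(\theta+su)-2F_n(\theta)+F_n(\theta-su)$
yields
\[
|u^\top F_n''(\theta)u|\le4s^{-2}\sup_{\D}|F_n|+s[F_n].
\]
Let $n\to\infty$ and then $s\to0$.
\end{proof}

Put $W_{M,h}=EU_{M,h}$ and $W_M=EU_M$, and let $\alpha_M(h)$ minimize
$W_{M,h}$ over $\D$. The regularity conditions are the following.

\begin{enumerate}
\item[(C1)] \emph{Bounds.} There is $\kappa>0$ with
$\Sigma_{h,k}(\theta)\ge\kappa\bI$ for all $h,k,\theta$, and
$\|\z_k\|_3+\|\mu_k(\theta)\|_3$ is bounded in $k$ and $\theta$.

\item[(C2)] \emph{Stability.} For each $h\ge0$,
$\ell_{h,k}\in C^3(\mathcal{O})$, and there are constants $q,R$ and
random variables $B_{h,k}\ge[\ell_{h,k}]$ such that the sequences
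$(B_{h,k})_k$, $(\ell_{h,k}(\theta))_k$ and $(\ell_{h,k}'(\theta))_k$
are $(q,R)$-stable for every $\theta\in\D$.

\item[(C3)] \emph{Identifiability.} There is $M_0$ such that, for each
$h\ge0$ and $\rho>0$, some $\eta>0$ satisfies
\[
W_{M,h}(\theta)\le\min_{\D}W_{M,h}+\eta
\quad\Longrightarrow\quad|\theta-\alpha_M(h)|\le\rho
\]
for all $M>M_0$ and $\theta\in\D$.
\end{enumerate}

The first bound in (C1) holds, for instance, if $\Pi_k\ge\kappa\bI$.
Section \ref{predictors} derives (C2) from the usual hypotheses of
prediction error theory. Under (C2), expectation commutes with
differentiation and $[W_{M,h}]\le R$.

As in the original proof, define
\begin{align*}
\Delta\theta_M(h)&=\alpha_M(h)-\theta_0,\qquad
\bH_{M,h}(\theta)=M\,E\big(U_{M,h}'(\theta)U_{M,h}'(\theta)^\top\big),\\
\bP_{M,h}&=(W_{M,h}'')^{-1}\bH_{M,h}(W_{M,h}'')^{-1},
\end{align*}
the last line being evaluated at $\alpha_M(h)$. Call a stepsize $h$
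\emph{regular} if, for all large $M$, the point $\alpha_M(h)$ stays in
a fixed compact subset of the interior of $\D$ and the eigenvalues of
$W_{M,h}''(\alpha_M(h))$ stay above a positive constant.

\begin{theorem}\label{main}
Assume (C1)--(C3), and let $M>M_0$ throughout.
\begin{enumerate}
\item[(i)] For every $h\ge0$,
\[
\est_M(h)-\theta_0-\Delta\theta_M(h)\to0
\]
w.p.1 as $M\to\infty$. Furthermore, $\Delta\theta_M(h)\to0$ as
$h\to0$.

\item[(ii)] If $h$ is regular and $\bH_{M,h}(\theta)>\epsilon\bI$ for
some $\epsilon>0$ and all $M,\theta$, then
\[
\sqrt M\,\bP_{M,h}^{-1/2}
\big(\est_M(h)-\theta_0-\Delta\theta_M(h)\big)\to\mathcal{N}(0,\bI)
\]
in law as $M\to\infty$.

\item[(iii)] Suppose that $W_M''(\theta)>\epsilon\bI$ for some
$\epsilon>0$ and all $M,\theta$, that $\theta_0$ is interior to $\D$,
and that $R$ in (C2) does not depend on $h$. Then, with the matrices
evaluated at $\theta_0+\Delta\theta_M(h)$,
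\[
\bP_{M,h}=(W_M'')^{-1}\bH_{M,h}(W_M'')^{-1}+\Delta\bP_{M,h},
\]
where $\Delta\bP_{M,h}\to0$ as $h\to0$.

\item[(iv)] If $\sup_kL_k<\infty$, the limits as $h\to0$ in (i) and
(iii) are uniform in $M$ and, under the hypotheses of (iii), every
sufficiently small $h$ is regular.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\est=\est_M(h)$, $\alpha=\alpha_M(h)$,
$\bA=W_{M,h}''(\alpha)$ and $\bH=\bH_{M,h}(\alpha)$.

(i) Fix $h$ and put $F_M=U_{M,h}-W_{M,h}$. By Lemma \ref{sums}(b),
w.p.1 the numbers $[F_M]\le R+M^{-1}\sum_{k<M}B_{h,k}$ are bounded and
$F_M\to0$ on a countable dense subset of $\D$. Lemma \ref{smooth}
gives, w.p.1,
\begin{equation}\label{uniform}
\sup_{\D}|F_M|\to0\qquad\text{and}\qquad\sup_{\mathcal{K}}|F_M''|\to0
\end{equation}
for every compact $\mathcal{K}$ in the interior of $\D$. By
(\ref{argmin}) and (C3), $\est-\alpha\to0$ w.p.1, which is the first
claim.

For the second, let $\lambda_i$ be the eigenvalues of
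$\Sigma_k(\theta)^{-1}\Sigma_k(\theta_0)$, and let
$v=\mu_k(\theta)-\mu_k(\theta_0)$. The usual quasi-likelihood
computation (cf.\ Bollerslev \& Wooldridge 1992) is
\[
E\big(\ell_k(\theta)-\ell_k(\theta_0)\,|\,Z_{k-1}\big)
=v^\top\Sigma_k(\theta)^{-1}v+\sum_i(\lambda_i-1-\ln\lambda_i)\ge0 .
\]
So $\theta_0$ minimizes $W_M$, and $\alpha_M(0)=\theta_0$ by (C3).
Next, the partial gradients of $\phi$ are $2\Sigma^{-1}\nu$ and
$\Sigma^{-1}-\Sigma^{-1}\nu\nu^\top\Sigma^{-1}$. Both are
$O(1+|\nu|^2)$ on the convex set $\Sigma\ge\kappa\bI$. For
$\delta\le1$, the mean value theorem, (\ref{filter}) and (C1)
therefore give
\begin{equation}\label{close}
\sup_{\D}|W_{M,h}-W_M|
\le c_1\delta\sup_{k,\theta}E(1+|\z_k|+|\mu_k(\theta)|)^3
\le c_2\delta,
\end{equation}
with $c_1,c_2$ independent of $M$ and $h$. By (\ref{argmin}) and (C3)
for $h=0$, $\alpha\to\theta_0$ along every sequence of pairs $(M,h)$
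with $\delta_{M,h}\to0$. This includes the case of $M$ fixed and
$h\to0$.

(ii) Let $\zeta=\sqrt M\,U_{M,h}'(\alpha)$. Whenever $\alpha$ is
interior, $E\zeta=\sqrt M\,W_{M,h}'(\alpha)=0$. Then $\bH$ is the
covariance of $\zeta$, and Lemma \ref{sums}(a) gives
\begin{equation}\label{H}
|\bH|\le16R^2 .
\end{equation}
Thus $\bA$, $\bH$, $\bP_{M,h}$ and their inverses are bounded for
large $M$. By (i), w.p.1 the segment from $\alpha$ to $\est$
eventually lies in a fixed compact subset of the interior of $\D$. On
this segment, $|U_{M,h}''-\bA|\le|F_M''|+R|\est-\alpha|\to0$ uniformly,
by (\ref{uniform}). Integration along it gives
\[
0=U_{M,h}'(\est)=U_{M,h}'(\alpha)+(\bA+o(1))(\est-\alpha).
\]
As $\zeta$ is bounded in $L^2$, it follows that
\[
\sqrt M\,\bP_{M,h}^{-1/2}(\est-\alpha)
=-\bP_{M,h}^{-1/2}\bA^{-1}\zeta+o_P(1).
\]
The leading term has mean $0$ and covariance $\bI$. Its scalar product
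with a unit vector has the form
$M^{-1/2}\sum_{k<M}v_M^\top\ell_{h,k}'(\alpha)$, where the $v_M$ are
deterministic and bounded. Lemma \ref{sums}(c) and the
Cram\'{e}r--Wold device prove (ii).

(iii) Let $\mathcal{K}$ be a closed ball about $\theta_0$ in the
interior of $\D$, and take any sequence of pairs $(M,h)$ with
$\delta_{M,h}\to0$. Since $[W_{M,h}-W_M]\le2R$, inequality
(\ref{close}) and Lemma \ref{smooth} give $W_{M,h}''-W_M''\to0$
uniformly on $\mathcal{K}$. Since also $\alpha\to\theta_0$, eventually
\begin{equation}\label{regular}
\alpha\in\mathcal{K}\qquad\text{and}\qquad
W_{M,h}''\ge\tfrac{\epsilon}{2}\bI\ \text{ on }\mathcal{K}.
\end{equation}
Hence $\bA^{-1}$ and $W_M''(\alpha)^{-1}$ are bounded and their
difference tends to zero. With (\ref{H}), this gives
$\Delta\bP_{M,h}\to0$.

(iv) If $\sup_kL_k<\infty$, then $\delta_{M,h}\to0$ along every
sequence of pairs with $h\to0$. The two limits are therefore uniform
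in $M$, and (\ref{regular}) holds for all $M>M_0$ once $h$ is small.
\end{proof}

Parts (i)--(iii) are the conclusions of Theorem 7 in Jimenez (2012a),
whose two positivity hypotheses appear in (ii) and (iii). Part (iv)
adds that the limits in $h$ and in $M$ can be combined. In the setting
of (iii) and (iv), and for small $h$, it is enough to assume (C3) for
the exact model. Indeed, (\ref{regular}) used only that case. By
(\ref{close}), the near minimizers of $W_{M,h}$ then lie in
$\mathcal{K}$, where
$W_{M,h}(\theta)-W_{M,h}(\alpha)\ge\epsilon|\theta-\alpha|^2/4$.
The choice $\bC=\bI$, $\Pi_k=0$ is allowed, so the proof also covers
the quasi-maximum likelihood estimators of Jimenez (2012c).

\subsection{Models with exponentially stable predictors}
\label{predictors}

Prediction error theory (Ljung 1978, Ljung \& Caines 1979) works with
data and predictors that forget the past exponentially fast. This
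subsection, which is not part of the preceding proof, checks that
hypotheses of that kind imply (C2).

Let $c>0$, $0<\lambda<1$ and $\gamma>2$. Suppose that, for each
$j\ge0$, there is an adapted sequence $(\z_k^j)_{k>j}$, independent of
$\F_j$, and that
\begin{equation}\label{data}
\sup_k\|\z_k\|_\gamma\le c,\qquad
\|\z_k-\z_k^j\|_\gamma\le c\lambda^{k-j}\quad(k>j).
\end{equation}
For a sequence $a$, put $|a|_k=\sum_{i\le k}\lambda^{k-i}|a_i|$. Say
that functions $G_k(a)$ of $a_0,\ldots,a_k$ have \emph{degree}
$s\ge1$ if, after enlarging $c$ if necessary,
\[
|G_k(0)|\le c,\qquad
|G_k(a)-G_k(a')|\le c(1+|a|_k+|a'|_k)^{s-1}|a-a'|_k
\]
for all $k,a,a'$.

\begin{lemma}
Suppose that $\ell_{h,k}$ and its first three derivatives in $\theta$
have degree $s$ as functions of the data, uniformly on $\mathcal{O}$,
and that (\ref{data}) holds with $\gamma>2s$. Then (C2) holds for this
$h$, with $q=\gamma/s$ and with $R$ depending only on $c,\lambda,s$.
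\end{lemma}

\begin{proof}
Take $B_{h,k}=c(1+|\z|_k)^s$, which dominates $[\ell_{h,k}]$, is
bounded in $L^q$, and has degree $s$. Let $G_k$ be any of the
sequences in (C2), and set $\z_i^j=0$ for $i\le j$. For $k>j$,
(\ref{data}) gives
\[
\big\||\z-\z^j|_k\big\|_\gamma
\le c\big((1-\lambda)^{-1}+k-j\big)\lambda^{k-j}.
\]
By H\"{o}lder's inequality, $\|G_k(\z)-G_k(\z^j)\|_q$ is at most a
constant times this bound, which is summable over $k>j$. Hence
$X_{j,k}=\sum_{i=j+1}^kG_i(\z^j)$ has the required properties.
\end{proof}

In particular, let $\mu_{h,k}$, $\Sigma_{h,k}$ and their first three
derivatives have degree one, with $\Sigma_{h,k}\ge\kappa\bI$ on
$\mathcal{O}$. The maps $\ln\det\Sigma$ and $\Sigma^{-1}$ are
Lipschitz on $\Sigma\ge\kappa\bI$, and degrees add under products. So
the hypothesis on $\ell_{h,k}$ holds with some finite $s$. If
$\Sigma_{h,k}$ does not depend on the data, then $s=2$ and any
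$\gamma>4$ suffices.

\section{Test models}

Theorem \ref{main} departs from the original wording in the position
of the bias, in the regularity of $h$, in the uniformity of $R$, in
the identifiability for $h>0$, and in the division of the criterion by
$M$. The following examples show that none of these can simply be
omitted.

Take $t_k=k$, $\D=[-1,1]$, $\theta_0=0$, and a smooth probability
density $a$ supported in $(0,1)$. Consider
\[
dx=\theta a(t)dt,\qquad x(0)=3,\qquad z_k=x(k)+e_k,\qquad
e_k\sim\mathcal{N}(0,1).
\]
For $0<h\le1$, let $y$ solve the same equation with $\theta$ replaced
by a smooth function $\psi_h(\theta)$ such that
$|\psi_h(\theta)-\theta|\le h$. This is a weak approximation of order
one with bounded $L_k$. The terms $\ell_{h,k}=(e_k-\psi_h)^2$ are
independent, so (C1) and (C2) hold. With $c_M=(M-1)/M$,
\[
W_{M,h}=c_M(1+\psi_h^2),\qquad W_M''=2c_M,\qquad
\bH_{M,h}=4c_M(\psi_h')^2\big(1+(M-1)\psi_h^2\big).
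\]
The estimator minimizes $|\psi_h(\theta)-\bar e|$, where $\bar e$ is
the average of $e_1,\ldots,e_{M-1}$.

\medskip
\textbf{Example 1.} Centering and regularity. Let $\psi_h=\theta+h$,
so that (C3) and both positivity hypotheses hold. For $h<1$,
$\est_M(h)=\bar e-h$ with probability tending to one. The quantity
$\sqrt M\,\bP_{M,h}^{-1/2}(\est_M(h)-\theta_0)$ therefore diverges,
whereas the original statement assigns it the law
$\mathcal{N}(\Delta\theta_M(h),\bI)$. The bias must be subtracted
before scaling. For $h=1$, which is not regular, the estimator equals
$-1$ with probability $1/2$, and no normal limit is possible.

\medskip
\textbf{Example 2.} Uniformity in $h$. Let
$\psi_h=\theta+\frac h2\sin(\theta/h)$. Then $\alpha_M(h)=0$,
$\psi_h'\ge1/2$ and $\psi_h'(0)=3/2$. Every hypothesis of Theorem
\ref{main} holds except that $R$ depends on $h$, and
$\Delta\bP_{M,h}=(4/9-9/4)/c_M$ for all $h$. Weak convergence of the
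approximation is thus not enough for (iii).

\medskip
\textbf{Example 3.} Identifiability. Let $\psi_h$ be nondecreasing and
vanish exactly on $[-h/2,h/2]$. The exact model is identifiable, but
each of the events $\est_M(h)>h/2$ and $\est_M(h)<-h/2$ has
probability $1/2$. No deterministic $\Delta\theta_M(h)$ satisfies (i).

\medskip
\textbf{Example 4.} Division by $M$. This leaves $\bP_{M,h}$
unchanged, but it affects the positivity hypotheses. Change the drift
to $\theta a(t)+(\theta^3-\theta)a(t-1)$ and take $y=x$. Conditions
(C1)--(C3) hold, and the undivided criterion
$(e_1-\theta)^2+\sum_{k=2}^{M-1}(e_k-\theta^3)^2$ satisfies both
positivity hypotheses with $\epsilon=1$. Put $n=M-2$ and
$\chi=n^{-1/2}\sum_{k=2}^{M-1}e_k$. Up to a term free of $\theta$, the
criterion equals
\[
(\sqrt n\,\theta^3-\chi)^2+\theta^2-2e_1\theta .
\]
Comparison with the point where the first square vanishes shows first
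that $\est_M\to0$, and then that $\sqrt n\,\est_M^{\,3}-\chi\to0$,
both in probability. So $n^{1/6}\est_M$ converges in law to the cube
root of a standard normal variable, which is not normal.

\section{Conclusions}

The asymptotic properties of the order-$\beta$ innovation estimators
were derived from two elementary lemmas. The first gives the variance
bound, the strong law and the normal limit from one block
decomposition. The second gives the convergence of the criteria and of
their Hessians, both as $M\to\infty$ and as $h\to0$. The proof needs
neither stationarity nor equally spaced observations. As in the
original work, stability and identifiability remain hypotheses, to be
checked for each particular model and filter.

\section{References}

\textbf{Bernstein S.} (1927) Sur l'extension du th\'{e}or\`{e}me
limite du calcul des probabilit\'{e}s aux sommes de quantit\'{e}s
d\'{e}pendantes. Math. Ann., 97, 1-59.

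\textbf{Bollerslev T. and Wooldridge J.M.} (1992) Quasi-maximum
likelihood estimation and inference in dynamic models with
time-varying covariances. Econom. Rev., 11, 143-172.

\textbf{Gerencs\'{e}r L.} (1989) On a class of mixing processes.
Stochastics, 26, 165-191.

\textbf{Janson S.} (2021) A central limit theorem for $m$-dependent
variables. arXiv:2108.12263.

\textbf{Jennrich R.I.} (1969) Asymptotic properties of non-linear
least squares estimators. Ann. Math. Statist., 40, 633-643.

\textbf{Jimenez J.C.} (2012a) Approximate continuous-discrete filters
for the estimation of diffusion processes from partial and noisy
observations. arXiv:1212.3721.

\textbf{Jimenez J.C.} (2012b) Approximate linear minimum variance
filters for continuous-discrete state space models: convergence and
practical algorithms. arXiv:1207.6023.

\textbf{Jimenez J.C.} (2012c) Approximate discrete-time schemes for
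the estimation of diffusion processes from complete observations.
arXiv:1212.1788.

\textbf{Jimenez J.C. and Ozaki T.} (2006) An approximate innovation
method for the estimation of diffusion processes from discrete data.
J. Time Series Analysis, 27, 77-97.

\textbf{Landau E.} (1913) Einige Ungleichungen f\"{u}r zweimal
differentiierbare Funktionen. Proc. London Math. Soc., 13, 43-49.

\textbf{Ljung L.} (1978) Convergence analysis of parametric
identification methods. IEEE Trans. Automat. Control, 23, 770-783.

\textbf{Ljung L.} (1999) System Identification: Theory for the User.
Prentice Hall, Second Edition.

\textbf{Ljung L. and Caines P.E.} (1979) Asymptotic normality of
prediction error estimators for approximate system models.
Stochastics, 3, 29-46.

\textbf{Newman C.M.} (1980) Normal fluctuations and the FKG
inequalities. Comm. Math. Phys., 74, 119-128.

\textbf{Nguyen D.} (2026) Exact and approximate maximum likelihood
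estimation for multivariate diffusions under high-frequency sampling.
arXiv:2611.22675.

\textbf{Orey S.} (1958) A central limit theorem for $m$-dependent
random variables. Duke Math. J., 25, 543-546.

\textbf{Ozaki T.} (1994) The local linearization filter with
application to nonlinear system identification. In Bozdogan H. (ed.),
Proceedings of the First US/Japan Conference on the Frontiers of
Statistical Modeling, 217-240. Kluwer.

\textbf{Rajchman A.} (1932) Zaostrzone prawo wielkich liczb. Mathesis
Polska, 6, 145-161.

\end{document}
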